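\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{palatino,amssymb,amsmath,amsthm,enumerate}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{On the Covariance-Hessian Relation under Self-Adaptation:\\ A Sharp Population Threshold for Coordinate-Free Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the classical, non-derandomized $(\mu/\mu,\lambda)$ Evolution Strategy, in which each offspring carries a randomly mutated covariance matrix $\Cs$ and only selection adapts it. We study unbiased, coordinate-free mutations of $\Cs$: the Wishart operator, and all bounded operators that are sufficiently weak.
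On positive quadratic functions with Hessian $\Hs$, at a fixed truncation ratio and in dimension $n\to\infty$, we prove that learning $\Hs^{-1}$ has a sharp threshold in the number of parents. For weak mutations it is $\mu^*\sim n^{3/2}/(2c)$ whatever the operator, where $c$ is the selection intensity.
Above the threshold, the spectrum of $\Cs\Hs$ approaches, up to scale, that of an explicit Wishart matrix and follows it for any polynomial time. The limiting condition number is independent of $\Hs$ and tends to $1$ as $\mu/\mu^*$ grows. Below the threshold, the condition number reaches values that diverge with $n$, even from $\Cs=\Hs^{-1}$.
These results assume $\mu=n^{3/2+o(1)}$, a mutation strength that is at least inverse-polynomial, an initial condition number $n^{o(1)}$, and an initial step not much shorter than the distance to the optimum.
We also prove an obstruction that holds on every objective function and from every start, under a mild restriction on the strength. For large $n$, the condition number of $\Cs$ diverges almost surely if $\mu$ is below a small multiple of $n^{3/2}$ at a fixed truncation ratio, or if $\mu=1$ and $\ln\lambda$ is below a small multiple of $n^2$.
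\end{abstract}

\section{Introduction}
Evolution Strategies (ESs) draw search-points from a normal distribution and adapt its covariance matrix as they run. An old hypothesis holds that this matrix comes to approximate the inverse Hessian of the landscape, up to a scalar. The mechanism for which it was first put forward is \emph{mutative self-adaptation} \cite{Schwefel}. Each offspring receives a randomly perturbed copy of the parental matrix and uses it to draw its own search-point. Matrices that produce good points are inherited, and no covariance is ever estimated from data.

Rudolph \cite{Rudolph} asked whether correlated mutations can learn in this way, and related the question to populations of about $n^2/2$ individuals in dimension $n$. Hansen and Ostermeier \cite{HO} argued that mutative control needs a population that grows with the number of strategy parameters. They \emph{derandomized} it, so that the update is computed from the selected steps.

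The theory that followed concerns such computed updates. Akimoto \cite{Akimoto} and Beyer \cite{Beyer14} obtained the inverse Hessian for natural-gradient updates with infinite populations; see \cite{KA} for recent work in that setting. Glasmachers and Krause \cite{GK} obtained it for an ES that estimates curvature from function values. Gissler \cite{Gissler} proved linear convergence of the CMA-ES on ellipsoidal functions, together with an inverse-Hessian relation. Mutative self-adaptation has been analyzed for a single step-size \cite{Beyer01,Auger,OB}. We know of no theorem on the mutative self-adaptation of a full covariance matrix.

Shir and Yehudayoff \cite{SY17,SY} showed that selection by itself reveals the Hessian. When isotropic mutations are drawn around a fixed point, the covariance of the $(1,\lambda)$-winner becomes proportional to the inverse Hessian as $\lambda\to\infty$. They concluded that learning is inherent in classical ESs and needs no derandomization. They also noted that their model is passive and that its populations are impractically large. It remained open whether a running classical ES can retain what selection reveals, and with what population.

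The present study answers this for the $(\mu/\mu,\lambda)$-ES with unbiased, coordinate-free mutation of the covariance matrix. Let $c$ be the selection intensity and let $1/\nu$ be the variance of the matrix mutation. The critical number of parents is
\begin{equation}\label{eq:mustar}
\boxed{\ \mu^*=\frac{n^{3/2}}{2c}\sqrt{1+\frac{n}{2\nu}}\ }
\end{equation}
\begin{itemize}
\item Theorem~\ref{thm:main} treats the Wishart operator on positive quadratic functions as $n\to\infty$. Above $\mu^*$, the ES learns the inverse Hessian with an explicit accuracy and approaches the optimum at a linear, Hessian-independent rate. Below $\mu^*$, it loses the inverse Hessian even if it is given it at the start.
\item Theorem~\ref{thm:general} gives the same threshold and the same limiting spectrum for every bounded operator that is weak enough.
\item Theorem~\ref{thm:any} holds for all times and on every objective function. It shows that order $n^{3/2}$ parents are necessary at a fixed truncation ratio, and that a single parent needs $e^{\Omega(n^2)}$ offspring. It covers weak bounded operators, and Wishart operators with $\mu(\nu-1)\ge 2n+2$.
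\end{itemize}
Learning without derandomization is thus possible with far fewer individuals than the matrix has entries. The reason for the exponent is a balance of two forces. Unbiased mutation spreads the logarithms of the eigenvalues at a rate of order $n/(\mu\nu)$, as in products of random matrices \cite{Newman}. Selection pulls them together at a rate of order $c/(\nu\sqrt n)$.

The results have limits. Theorems~\ref{thm:main} and~\ref{thm:general} assume $\mu=n^{3/2+o(1)}$, polynomial $\nu$, an initial condition number $n^{o(1)}$ and an adequate initial step. They concern finite horizons. Schwefel's original rotation-angle operator depends on the coordinate system \cite{Hansen00} and is not covered.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:inverse} proves the threshold, and Section~\ref{sec:general} extends it to general operators. Section~\ref{sec:any} treats arbitrary landscapes, and Section~\ref{sec:disc} discusses the results. The analysis of one round of selection is in Appendix~\ref{sec:app}.

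\section{Self-Adaptive Learning of the Landscape}\label{sec:model}
Our \emph{research question} is this:
\begin{quote}
How large must the population be for mutation, selection and recombination of covariance matrices to learn the inverse Hessian, and how accurately is it then learned?
\end{quote}

\subsection{The Model}
Except in Section~\ref{sec:any}, the objective function is $J(x)=(x-x^*)^T\Hs(x-x^*)$ on $\mathbb R^n$, with $\Hs$ positive definite. The state of the ES is a point $x_t$ and a covariance matrix $\Cs_t=A_tA_t^T$.

A \emph{mutation operator} is the law of a random positive definite matrix $W$. It turns $\Cs_t$ into $A_tWA_t^T$. We require throughout that it be
\begin{itemize}
\item \emph{coordinate-free}: $OWO^T$ has the law of $W$ for every orthogonal $O$;
\item \emph{unbiased}: $\E W=I$.
\end{itemize}
The first condition makes the choice of the root $A_t$ irrelevant, and makes the operator commute with all linear changes of coordinates. The strength of the operator is $\mathrm{Var}(W_{12})=1/\nu>0$.

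\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1: one generation of the self-adaptive $(\mu/\mu,\lambda)$-ES}
\begin{enumerate}
\item Independently for $i=1,\dots,\lambda$, draw $W_i$ and then $y_i\sim\mathcal N(0,W_i)$. Offspring $i$ has search-point $x_t+A_ty_i$ and covariance matrix $A_tW_iA_t^T$.
\item Select the $\mu$ offspring with the smallest values of $J$, breaking ties by index.
\item Let $\bar y$ and $M_t$ be the averages of the selected $y_i$ and $W_i$. Set $x_{t+1}=x_t+A_t\bar y$ and $\Cs_{t+1}=A_tM_tA_t^T$.
\end{enumerate}}}
\end{center}

Write $\Ws_n(m,\Sigma)$ for the Wishart law with $m$ degrees of freedom, and $\Ws_n(m)$ if $\Sigma=I$. A \emph{GOE matrix} is symmetric with independent centered normal entries, of variance $1$ off the diagonal and $2$ on it. We consider two kinds of operators.
\begin{itemize}
\item The \emph{Wishart operator} has $\nu W\sim\Ws_n(\nu)$ for an integer $\nu\ge n$. This is the whole range in which $W$ is nonsingular.
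\item For a constant $D\ge1$, an operator is \emph{$D$-bounded} if $\|W-I\|\le n^D\nu^{-1/2}$ always. One example is $I+\tau(nvv^T-I)$, with $v$ a random unit vector and $\tau$ small. Another is the log-normal operator $e^{\tau G}$, with $G$ a GOE matrix conditioned on $\|G\|\le n$, normalized to have mean $I$.
\end{itemize}

Put $K_t=A_t^T\Hs A_t$ and $\xi_t=A_t^{-1}(x_t-x^*)$. The matrix $K_t$ has the spectrum of $\Cs_t\Hs$, and offspring $i$ has the value $(\xi_t+y_i)^TK_t(\xi_t+y_i)$. With the choice $A_{t+1}=A_tM_t^{1/2}$,
\begin{equation}\label{eq:dyn}
K_{t+1}=M_t^{1/2}K_tM_t^{1/2},\qquad \xi_{t+1}=M_t^{-1/2}(\xi_t+\bar y).
\end{equation}
Table~\ref{tab:nom} lists further notation.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Term & Description & Notation\\
\hline
truncation ratio & $\mu/\lambda$ & $\vartheta$\\
selection intensity & standard normal density at its $\vartheta$-quantile, divided by $\vartheta$ & $c$\\
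time scale & $\mu\nu$ & $N$\\
eigenvalues & in decreasing order, with extremes $\Delta_{\max},\Delta_{\min}$ & $\Delta_i(\cdot)$\\
condition number & $\Delta_{\max}/\Delta_{\min}$ & $\cond(\cdot)$\\
spread of function values & $\big(2\tr K^2+2(\tr K)^2/\nu\big)^{1/2}$ & $\sigma(K)$\\
\hline
\end{tabular}
\caption{Nomenclature.\label{tab:nom}}
\end{table}

\subsection{Previous Results: The Static Model}
Suppose that mutations are standard normal and the parent is held fixed. At the optimum, the winner's covariance commutes with $\Hs$ for every $\lambda$ \cite{SY17}. At any point, it becomes proportional to $\Hs^{-1}$ as $\lambda\to\infty$ \cite{SY}. In the coordinates given by $A_t$, each generation of Algorithm 1 resembles this experiment with Hessian $K_t$. The new feature is that the outcome is fed back through the noisy matrix $M_t$.

\subsection{The Covariance Update for the Wishart Operator}
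Write $\nu W_i=G_iG_i^T$ and $y_i=G_i\zeta_i/\sqrt\nu$, where the $n\times\nu$ matrix $G_i$ and the vector $\zeta_i$ have independent standard normal entries. Put $u_i=G_i\zeta_i/|\zeta_i|$ and $s_i=|\zeta_i|/\sqrt\nu$, so that $y_i=s_iu_i$. By rotation invariance, the variables
\[
\nu s_i^2\sim\chi^2_\nu,\qquad u_i\sim\mathcal N(0,I),\qquad \nu W_i-u_iu_i^T\sim\Ws_n(\nu-1)
\]
are independent. Selection sees only the first two. Hence, exactly,
\begin{equation}\label{eq:M}
\boxed{\ M_t=\frac{R+\Sigma}{N},\qquad \Sigma=\sum_{i\text{ selected}}u_iu_i^T,\qquad R\sim\Ws_n(N-\mu)\text{ independent of all }(s_i,u_i).\ }
\end{equation}
Replacing $R$ by its mean gives an update of rank-$\mu$ type with learning rate $1/\nu$. In this sense, derandomization is the removal of the noise in $R$.

\subsection{The Asymptotic Regime}
In Sections~\ref{sec:inverse} and~\ref{sec:general} we let $n\to\infty$ and assume:
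\begin{enumerate}[({A}1)]
\item $\mu=n^{3/2+o(1)}$, and $\vartheta$ stays in a compact subset of $(0,1)$;
\item $n\le\nu\le n^{O(1)}$;
\item $\kappa:=\cond(\Cs_0\Hs)=n^{o(1)}$ and $|\xi_0|\le n^{1/2+o(1)}$.
\end{enumerate}
A typical step $y_i$ has length about $\sqrt n$. So the last condition says that the initial step is not much shorter than the distance to the optimum.

All time horizons in these two sections are polynomial in $n$. An event holds \emph{overwhelmingly} if its failure probability is smaller than every power of $1/n$. Once such an event has been established, we tacitly stop the process if it fails.

Let $\E_t$ denote expectation given the past at time $t$. We write $Y\prec a$, or $Y=\Op(a)$, if $(\E_t\|Y\|^q)^{1/q}\le n^{o(1)}a$ for every fixed $q$, uniformly over the states considered. This relation respects sums, products and expectations. It implies that $\|Y\|\le n^\epsilon a$ overwhelmingly, for every fixed $\epsilon>0$. We use three standard tools.
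\begin{enumerate}[(T1)]
\item The singular values of an $m\times k$ standard normal matrix, $m\ge k$, lie within $\sqrt k+z$ of $\sqrt m$ except with probability $2e^{-z^2/2}$ \cite{DS}. If $V\sim\Ws_n(m)$ and $m\ge2n$, then $\E V^{-1}=I/(m-n-1)$ and $mV^{-1}\prec1$.
\item If $Y_t\prec a$ are symmetric matrix martingale differences of dimension at most $n$, then overwhelmingly all sums of at most $T$ consecutive terms have norm at most $n^\epsilon a\sqrt T$. This follows by truncation from the matrix Azuma inequality \cite{Tropp}.
\item A $\chi^2_m$ variable can be coupled with a standard normal $g$ so that $\chi_m^2/m=1+\sqrt{2/m}\,g+O(1/m)$ in every $L^q$ \cite{Bobkov}. Consequently, for $m\ge n^2$, a matrix $V\sim\Ws_n(m)$ can be coupled with a GOE matrix $G$ so that
\[
V/m=I+G/\sqrt m+\Op(n/m).
\]
\end{enumerate}
To see the last claim, take the Bartlett factorization $V=TT^T$. The entries of $T$ are independent, standard normal below the diagonal, and $T_{ii}^2\sim\chi^2_{m-i+1}$. Thus $T=\sqrt m\,I+T_0+\Op(n/\sqrt m)$, where $T_0\prec\sqrt n$ is lower triangular with diagonal $g_i/\sqrt2$. Take $G=T_0+T_0^T$.

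\section{The Inverse Relation}\label{sec:inverse}
Fix a sequence $\Lambda=n^{o(1)}$, to be chosen later, with $\Lambda\ge\kappa$ and $|\xi_0|\le\Lambda\sqrt n$. Let $T_\Lambda$ be the first $t$ with $\cond(K_t)>\Lambda$.

\medskip\noindent\textbf{We first describe a single generation.}
The next proposition, proved in Appendix~\ref{sec:app}, gives error bounds for the familiar first-order response to selection \cite{LA,Beyer01}.

\begin{prp}\label{prp:sel}
Let $\cond(K)\le\Lambda$ and $|\xi|\le\Lambda\sqrt n$. Select the $\mu$ pairs $(s_i,u_i)$ with the smallest values of $(\xi+s_iu_i)^TK(\xi+s_iu_i)$. Then
\begin{equation}\label{eq:selS}
\E\,\Sigma/\mu=I-2c\,K/\sigma(K)+\Op\big((1+|\xi|^2)/n\big),
\end{equation}
and overwhelmingly, for every fixed $\epsilon>0$,
\begin{equation}\label{eq:selxi}
|\xi+\bar y|^2\le\Big(1-\frac{c}{\Lambda^3\sqrt n}\Big)|\xi|^2+n^{-1/2+\epsilon}.
\end{equation}
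The same holds with $s_i\equiv1$ and $\nu=\infty$.
\end{prp}

Put $\omega=n^{1/4}N^{-1/2}$ and $\rho=n^{3/4}/N$. Over $N/n$ generations, martingale terms of size $\omega$ and arbitrary terms of size $\rho$ each add up to $n^{-1/4}$. These are the errors that we can afford.

\begin{prp}\label{prp:H}
For the Wishart operator and $t\le T_\Lambda$, overwhelmingly $|\xi_t|\le\Lambda\sqrt n$. For $t<T_\Lambda$ the following hold.
\begin{enumerate}[(H1)]
\item $M_t=I+G_t/\sqrt N+\Op(\omega)$ and $M_t^{-1}\prec1$, where $G_t$ is a GOE matrix independent of the past.
\item $\E_tM_t=I-\dfrac{2c\mu}{N}\dfrac{K_t}{\sigma(K_t)}+O(e_t)$. Here $e_t$ is determined by the past, and overwhelmingly any $N/n$ consecutive $e_t$ sum to at most $n^{-1/4}$.
\end{enumerate}
\end{prp}
\begin{proof}
By (T1), $\Sigma/\mu\preceq\mu^{-1}\sum_{i\le\lambda}u_iu_i^T\prec1$, and $M_t^{-1}\preceq NR^{-1}\prec1$. Apply (T3) to $R$ in \eqref{eq:M}. This gives $M_t=I+G_t/\sqrt N+\Op(n/N+1/\nu)$. Since $\nu\ge n$, the error is $\Op(\omega)$, which proves (H1).

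In particular $\|M_t^{-1}\|=1+\Op(n^{-3/4})$. By \eqref{eq:dyn} and \eqref{eq:selxi}, overwhelmingly
\begin{equation}\label{eq:xirec}
|\xi_{t+1}|^2\le\Big(1-\frac{c}{2\Lambda^3\sqrt n}\Big)|\xi_t|^2+2n^{-1/2+\epsilon}.
\end{equation}
So the bound $|\xi_t|\le\Lambda\sqrt n$ is preserved. Moreover, the sum of $1+|\xi_t|^2$ over any $T$ consecutive generations is at most $n^{2\epsilon}(T+n^{3/2})$.

Finally, $\E_tM_t=I+(\E_t\Sigma/\mu-I)/\nu$. By \eqref{eq:selS} we may take $e_t=n^{o(1)}(1+|\xi_t|^2)/(n\nu)$. The sum of $N/n$ such terms is at most $n^{3\epsilon}(\mu/n^2+\sqrt n/\nu)\le n^{-1/4}$ for small $\epsilon$.
\end{proof}

\noindent\textbf{Next, we build a reference chain whose law is exactly Wishart.}
In continuous time, related linear matrix recursions are known to have inverse-Wishart stationary laws \cite{RV,GBL}. We need a discrete version that allows a lower rank. We obtain it from Bayesian conjugacy, following the device of \cite{PCW}.

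Let $k\le n$ and $p\ge k$ be integers of size $n^{1+o(1)}$. Start from a $k\times n$ matrix $Q_0$ with $pQ_0Q_0^T\sim\Ws_k(p)$. Given independent $V_t\sim\Ws_n(2N+n-k)$ and $V_t'\sim\Ws_n(2N+p)$, set
\[
Q_{t+1}=F_tQ_tU_t,\qquad U_t=V_t^{-1/2}(V'_t)^{1/2},\qquad F_t=(I+pQ_tV_t^{-1}Q_t^T)^{-1/2},\qquad \Gamma_t=Q_tQ_t^T.
\]

\begin{prp}\label{prp:ref}
For every $t$, $p\Gamma_t\sim\Ws_k(p)$.
\end{prp}
\begin{proof}
Put $Y=p\Gamma_t$ and $P=(pQ_tV_t^{-1}Q_t^T)^{-1}$. Given $Q_t$, we have $P\sim\Ws_k(2N,Y^{-1})$ by \cite[Theorem 3.2.11]{Muirhead}. If $Y\sim\Ws_k(p)$, the joint density of $(Y,P)$ depends on $Y$ through
\[
(\det Y)^{(2N+p-k-1)/2}\,e^{-\tr((I+P)Y)/2}.
\]
So the law of $Y$ given $P$ is $\Ws_k(2N+p,(I+P)^{-1})$. Given $Q_t$ and $V_t$, the matrix $p\Gamma_{t+1}$ has this same law, because $F_tP^{-1}F_t=(I+P)^{-1}$. Hence $p\Gamma_{t+1}$ has the law of $Y$.
\end{proof}

We have $\E\tr\Gamma_t=k$ and $\E\tr\Gamma_t^2=k(1+(k+1)/p)$. The functions $(\tr\Gamma_t)^{1/2}$ and $(\tr\Gamma_t^2)^{1/4}$ are $p^{-1/2}$-Lipschitz in the underlying normal entries. By Gaussian concentration and (T1), overwhelmingly for all $t$,
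\begin{equation}\label{eq:Gam}
1-o(1)\le\|\Gamma_t\|\le5,\qquad \sigma(\Gamma_t)=(1+O(n^{-1/2}))\,\sigma_{k,p},\qquad \sigma_{k,p}^2:=2k\Big(1+\frac kp+\frac k\nu\Big).
\end{equation}
If $p/k$ stays away from $1$, then also $\Delta_{\min}(\Gamma_t)\ge g$ for a constant $g>0$.

\medskip\noindent\textbf{We now drive the ES and the reference chain by the same noise.}
The noise then cancels from their ratio, and selection contracts that ratio in the projective sense of Birkhoff \cite{Birkhoff}. Define
\[
\delta=\frac pN,\qquad \gamma=\frac{p+k}{2p},\qquad \varrho=\frac{4c\mu}{p\,\sigma_{k,p}},\qquad X_t=(1+\gamma\delta)^{-t}\,Q_tK_t^{-1}Q_t^T .
\]
Let $h_t$ and $l_t$ be the largest and smallest eigenvalues of $X_t$. Then
\begin{equation}\label{eq:order}
Q_t^TQ_t\preceq h_t(1+\gamma\delta)^tK_t,\qquad\text{and if }k=n,\qquad l_t(1+\gamma\delta)^tK_t\preceq Q_t^TQ_t .
\end{equation}
The nonzero eigenvalues of $Q_t^TQ_t$ are those of $\Gamma_t$.

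\begin{prp}\label{prp:comp}
Let $K_{t+1}=M_t^{1/2}K_tM_t^{1/2}$ satisfy (H1) and (H2) for $t<T_\Lambda$, with an integer $N\ge n^2$ that is polynomial in $n$. Suppose that $\varrho\le1+O(1/n)$. There is a coupling under which, overwhelmingly, for all $s\le t\le\min(s+\lceil1/\delta\rceil,T_\Lambda)$:
\begin{enumerate}[(i)]
\item $h_t\le(1+n^{-1/6})h_s$.
\item If $k=n$, then $l_t\ge e^{-3}l_s-n^{-1/6}h_s$.
\item If $k=n$, $\varrho=1+O(1/n)$ and $p/n$ stays away from $1$, then
\[
l_t\ge l_s-n^{-1/6}h_s,\qquad h_t-l_t\le e^{-g\delta(t-s)/2}(h_s-l_s)+n^{-1/6}h_s .
\]
\end{enumerate}
\end{prp}
\begin{proof}
\emph{The coupling.} Take a fresh GOE matrix $G'$. The matrices $(G'-G_t)/\sqrt2$ and $(G'+G_t)/\sqrt2$ are independent GOE matrices. Couple them with $V_t$ and $V_t'$, respectively, by (T3). Dropping the index $t$ and writing $B=M^{1/2}$, we get
\[
U=I+\frac{G}{2\sqrt N}+\Op(n/N),\qquad B=I+\frac G{2\sqrt N}+\Op(\omega),\qquad F=I-\frac\delta4\Gamma+\Op(\rho).
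\]
Thus $U-B\prec\omega$. Since $B^{-1}-I\prec\sqrt{n/N}$ and $\omega\sqrt{n/N}=\rho$,
\begin{equation}\label{eq:UB}
UB^{-1}=I+(U-B)+\Op(\rho).
\end{equation}

\emph{The drift.} Both $(U-I)(U-I)^T$ and $(B-I)^2$ equal $G^2/(4N)+\Op(\rho)$. Therefore $UU^T-M=U+U^T-2B+\Op(\rho)$. By orthogonal invariance, $\E U$ is a multiple of $I$. By (T1), $\E UU^T=\frac{2N+p}{2N-k-1}I=(1+\gamma\delta)I+\Op(\rho)$. So (H2) gives
\begin{equation}\label{eq:drift}
2\,\E_t(U-B)=\gamma\delta I+\frac{2c\mu}N\frac K{\sigma(K)}+\Op(\rho+e_t).
\end{equation}
Let $\varrho'=1$ in case (iii), and $\varrho'=\min(\varrho,1)$ otherwise. Define
\[
a_t=\varrho'\,(1+\gamma\delta)^{-t}\,\sigma(\Gamma_t)/\sigma(K_t),\qquad D_t=I-\delta\,\Gamma_t/4 .
\]
The function $\sigma$ is homogeneous and monotone on positive semidefinite matrices. So \eqref{eq:order} gives $0\le a_t\le h_t$, and $l_t\le a_t\le h_t$ in case (iii).

We have $Q_{t+1}K_{t+1}^{-1}Q_{t+1}^T=FQ(UB^{-1})K^{-1}(UB^{-1})^TQ^TF$. Expand this using \eqref{eq:UB} and \eqref{eq:drift}. The errors are proportional to $(1+\gamma\delta)^{-t}\|K^{-1}\|$, which is at most $2\Lambda h_t$ by \eqref{eq:Gam} and \eqref{eq:order}. The term $\gamma\delta I$ cancels against the normalization of $X_t$. By \eqref{eq:Gam}, the selection term contributes $\frac\delta2a_t\Gamma_t$ up to $\Op(\rho h_t)$. The factors $F$ contribute $-\frac\delta4(\Gamma_tX_t+X_t\Gamma_t)$. Altogether,
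\begin{equation}\label{eq:Xrec}
\boxed{\ X_{t+1}=a_tI+D_t(X_t-a_tI)D_t+\Xi_t\ }
\end{equation}
where $\Xi_t$ is a martingale difference of size $\Op(\omega h_t)$ plus a term $\Op((\rho+e_t)h_t)$.

\emph{One window.} Fix $s$, rescale so that $h_s=1$, and stop if $h_t$ exceeds $2$. By (T2) and (H2), overwhelmingly all partial sums of the $\Xi_u$ in the window have norm at most $n^{-1/5}$. Put $Y_t=X_t-\sum_{s\le u<t}\Xi_u$, so that $\|Y_t-X_t\|\le n^{-1/5}$.

Let $a_t'$ be the point nearest to $a_t$ in $[0,\Delta_{\max}(Y_t)]$, or in $[\Delta_{\min}(Y_t),\Delta_{\max}(Y_t)]$ in case (iii). The linear map $Z\mapsto D_tZD_t-Z$ has norm $O(\delta)$. Hence \eqref{eq:Xrec} yields
\[
Y_{t+1}=a_t'I+D_t(Y_t-a_t'I)D_t+O(\delta n^{-1/5}).
\]
Up to this last error, we have the following.
\begin{itemize}
\item $\Delta_{\max}(Y_{t+1})\le a_t'+\|D_t\|^2(\Delta_{\max}(Y_t)-a_t')\le\Delta_{\max}(Y_t)$.
\item $Y_{t+1}\succeq D_tY_tD_t$, so $\Delta_{\min}(Y_{t+1})\ge(1-5\delta/4)^2\Delta_{\min}(Y_t)$.
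\item In case (iii), $\Delta_{\min}(Y_{t+1})\ge a_t'-\|D_t\|^2(a_t'-\Delta_{\min}(Y_t))$, and $\|D_t\|^2\le e^{-g\delta/2}$.
\end{itemize}
The errors add up to $O(n^{-1/5})$ over the window. The first item shows that $h_t$ never reaches $2$, and proves (i). The second proves (ii). The first and third together prove (iii).
\end{proof}

\noindent\textbf{The threshold now follows.}

\begin{thm}\label{thm:main}
Run Algorithm 1 with the Wishart operator under (A1)--(A3). Fix $\eta\in(0,1)$, and let $\mu^*$ be as in \eqref{eq:mustar}.
\begin{enumerate}[(a)]
\item Suppose that $\mu\ge(1+\eta)\mu^*$. Let $p$ be the integer nearest to the positive root of
\begin{equation}\label{eq:p}
(1+n/\nu)\,p^2+np=8c^2\mu^2/n .
\end{equation}
There are random scalars $\alpha_t>0$, random matrices $\Gamma_t$ with $p\Gamma_t\sim\Ws_n(p)$, and a constant $C=C(\eta)$ with the following property. Overwhelmingly, for all $i$ and all $t$ up to any fixed power of $n$,
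\begin{equation}\label{eq:spec}
\boxed{\ 1\le\frac{\alpha_t\,\Delta_i(\Cs_t\Hs)}{\Delta_i(\Gamma_t)}\le1+C\kappa\,e^{-pt/(C\mu\nu)}+n^{-1/7}\ }
\end{equation}
and
\begin{equation}\label{eq:rate}
J(x_t)\le n^2\,\Delta_{\max}(\Cs_0\Hs)\,\exp\Big(-(1-o(1))\frac{(n+p)\,t}{2\mu\nu}\Big).
\end{equation}
\item Suppose that $\mu\le(1-\eta)\mu^*$, and let $\tau_n=o(\ln n)$. Overwhelmingly, for all $t\le\tau_n\mu\nu/n$,
\[
\cond(\Cs_t\Hs)\ge\frac16\exp\Big(\frac{\eta\,n\,t}{3\mu\nu}\Big).
\]
\end{enumerate}
\end{thm}

The root of \eqref{eq:p} equals $n$ exactly when $\mu=\mu^*$. So the ES behaves as if it had estimated $\Hs^{-1}$ from $p$ independent samples, and the threshold is the point where $p$ drops to $n$.

In case (a), $\mu\nu/p$ is of order $\nu\sqrt n$. The middle term of \eqref{eq:spec} therefore falls below $\epsilon$ after $O(\nu\sqrt n\,\ln(2\kappa/\epsilon))$ generations. Once that term is $o(1)$, the classical limits for extreme Wishart eigenvalues give, in probability,
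\begin{equation}\label{eq:condlimit}
\cond(\Cs_t\Hs)=\Big(\frac{\sqrt p+\sqrt n}{\sqrt p-\sqrt n}\Big)^2+o(1).
\end{equation}
If also $\mu/\mu^*\to\infty$, then $\|\alpha_t\Hs^{1/2}\Cs_t\Hs^{1/2}-I\|\to0$. This is the inverse relation of \cite{SY}, now for a running strategy with a subquadratic population.

\begin{proof}
(a) Take $k=n$. Equation \eqref{eq:p} says that $\varrho=1$, up to $O(1/n)$ from rounding. Its root is at least $(1+\eta)n$. So Proposition~\ref{prp:comp}(iii) applies, with $g=g(\eta)$.

Put $r_t=h_t/l_t-1$. Then $r_0\le5\kappa/g$, and $r_s\le5\Lambda/g=n^{o(1)}$ for $s<T_\Lambda$. Within a window, (iii) gives $r_t\le e^{-g\delta(t-s)/2}r_s+n^{-1/6+o(1)}$. Iterating over windows,
\[
r_t\le(5\kappa/g)\,e^{-g\delta t/2}+n^{-1/7}\qquad(t\le T_\Lambda).
\]
By \eqref{eq:order}, $\cond(K_t)\le(5/g)(1+r_t)\le(5/g)(2+5\kappa/g)$. Choose $\Lambda$ larger than this. Then $T_\Lambda$ exceeds the horizon, and \eqref{eq:order} gives \eqref{eq:spec} with $\alpha_t=h_t(1+\gamma\delta)^t$.

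Also by (iii), $l_t\ge(1-n^{-1/7})^{1+\delta t}l_0$, and $l_0\ge g/\Delta_{\max}(K_0)$. Now
\[
J(x_t)\le|\xi_t|^2\|K_t\|\le\Lambda^2n\cdot5(1+\gamma\delta)^{-t}/l_t .
\]
Since $\gamma\delta=(n+p)/(2N)$ and $\gamma\ge1/2$, this proves \eqref{eq:rate}.

(b) We first show that $T_\Lambda$ exceeds the horizon. Take $k=n$ and $p=2n$, for which $\varrho\le1$. By (i) and (ii), the ratio $h_t/l_t$ grows by a factor of at most $e^4$ per window before $T_\Lambda$. There are at most $2\tau_n+1$ windows. So $\cond(K_t)\le\kappa e^{O(1+\tau_n)}=n^{o(1)}$, and we choose $\Lambda$ larger than this bound.

\emph{The largest eigenvalue.} Use a second reference chain, with $k=p=\lceil(1-\eta/2)n\rceil$. Then
\[
k^3(2+k/\nu)\ge(1-\eta)^2n^3(2+n/\nu)\ge8c^2\mu^2 ,
\]
which means that $\varrho\le1$. Here $\gamma\delta=k/N$. By (i), $h_t\le(1+o(1))h_0$, and $h_0\le5/\Delta_{\min}(K_0)$. So \eqref{eq:Gam} and \eqref{eq:order} give
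\begin{equation}\label{eq:top}
\Delta_{\max}(K_t)\ge\tfrac{1-o(1)}5\,e^{-kt/N}\,\Delta_{\min}(K_0).
\end{equation}

\emph{The smallest eigenvalue.} Let $v_0$ be a unit eigenvector for $\Delta_{\min}(K_0)$, and let $v_{t+1}=M_t^{-1/2}v_t$. The quantity $v_t^TK_tv_t$ is constant, so $\Delta_{\min}(K_t)\le\Delta_{\min}(K_0)/|v_t|^2$. Put $w=v_t/|v_t|$. By (H1), $w^T(M_t-I)w\prec\omega$ and
\[
\ln\frac{|v_{t+1}|^2}{|v_t|^2}=\ln\big(w^TM_t^{-1}w\big)=-w^T(M_t-I)w+\frac{w^TG_t^2w}N+\Op(\rho).
\]
This increment is $\Op(\omega)$. By (H2) and $\E G_t^2=(n+1)I$, its conditional mean is at least $n/N-\Op(\rho+e_t)$. By (T2), overwhelmingly $\ln|v_t|^2\ge nt/N-o(1)$ throughout the horizon. Combine this with \eqref{eq:top} and $n-k\ge\eta n/3$.
\end{proof}

\section{General Mutation Operators}\label{sec:general}
The identity \eqref{eq:M} is special to the Wishart operator, but the threshold is not.

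\begin{thm}\label{thm:general}
For every $D$ there is a constant $D'$ such that, under (A1)--(A3), both \eqref{eq:spec} and Theorem~\ref{thm:main}(b) hold for every $D$-bounded operator with $\nu\ge n^{D'}$.
\end{thm}

The rate \eqref{eq:rate} is not claimed here, since the overall scale of $\Cs_t$ depends on the operator.

\begin{proof}
Put $\tau=\nu^{-1/2}$ and $W=I+\tau Z$. Let $\Pi$ denote factors bounded by $(\lambda n^D)^{O(1)}$, with an absolute constant in the exponent. Let $Z^\circ$ denote the traceless part of a matrix $Z$. The traceless symmetric matrices form an irreducible representation of the orthogonal group. So, for some scalar $w$ and every symmetric $S$,
\begin{equation}\label{eq:cov}
\E[\tr(SZ)\,Z]=2S+w(\tr S)I .
\end{equation}
In particular, $Z^\circ$ has the covariance of the traceless part of a GOE matrix.

\emph{One generation.} Under the \emph{neutral law}, let the $y_i$ be standard normal and independent of the $Z_i$. The selected $Z_i$ are then independent copies of $Z$. The true law has density
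\begin{equation}\label{eq:LR}
\prod_{i\le\lambda}(\det W_i)^{-1/2}e^{y_i^T(I-W_i^{-1})y_i/2}=1+\frac\tau2\sum_{i\le\lambda}\tr\big(Z_i(y_iy_i^T-I)\big)+O(\tau^2\Pi)
\end{equation}
with respect to the neutral law. The error is measured in $L^2$, and we assume that $\tau\Pi$ is small. Let $\E^0$ denote neutral expectation given the past, and let $\Sigma$ be the sum of the selected $y_iy_i^T$. By \eqref{eq:cov} and \eqref{eq:LR},
\begin{equation}\label{eq:genmean}
\E_tM_t-I=\tau^2\big(\E^0\Sigma/\mu-I\big)+(\text{a scalar})\,I+O(\tau^3\Pi).
\end{equation}
Proposition~\ref{prp:sel} with $s_i\equiv1$ describes the neutral law. Its overwhelming events remain overwhelming under the true law, by \eqref{eq:LR} and Cauchy--Schwarz. So \eqref{eq:xirec} and its consequences still hold.

By \eqref{eq:LR}, the selected $Z_i$ can also be coupled with $\mu$ independent copies of $Z$, independent of the past, so that the two tuples differ with conditional probability at most $\tau\Pi$.

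\emph{Blocks.} Group the generations into blocks of length $b$. We first choose $b\ge n^2$ to be a large power of $n$, depending on $D$. We then choose $D'$ so that $\tau b^3\Pi\le n^{-2}$ and $N/b\ge n^2$. For the block starting at time $s$, write $\Cs_{s+b}=A_s(I+E)A_s^T$. At its end, take $A_s(I+E)^{1/2}$ as the new root. This changes neither the algorithm nor $|\xi_{s+b}|$.

Deterministically, $E=\sum_t(M_t-I)+O(b^2\tau^2\Pi)$. Let $E_0$ be $\tau/\mu$ times the sum of the $b\mu$ independent copies of $Z$. The number of generations in which the coupling fails has mean at most $b\tau\Pi$ and bounded moments. Hence
\begin{equation}\label{eq:EE0}
E-E_0\prec\tau\Pi,\qquad \E_s\|E-E_0\|\le b^2\tau^2\Pi .
\end{equation}

We use a theorem of Zaitsev \cite{Zaitsev}. For any given $r$, a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $a$, can be coupled with a normal vector of the same covariance so that their distance exceeds $r$ with probability at most $Cd^{5/2}\exp(-r/(Cd^{5/2}a))$. Here $C$ is absolute. Apply this to $E_0^\circ$ with $r=nd^{5/2}a$, and use \eqref{eq:EE0}. We obtain a GOE matrix $G$, independent of the past, with
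\begin{equation}\label{eq:blockG}
E^\circ=\sqrt{b/N}\,G^\circ+\Op(\tau\Pi)=\sqrt{b/N}\,\big(G+\Op(1)\big).
\end{equation}
The last step is the one that fixes $b$.

Next, $E=\sum_tP_t(M_t-I)P_t^T$, where $P_t=A_s^{-1}A_t=I+O(b\tau\Pi)$ is determined by the past at time $t$. Within the block, $K_t/\sigma(K_t)$ changes by $O(b\tau\Pi)$. Sum \eqref{eq:genmean} over the block, using \eqref{eq:selS} and the bound on $\sum_t(1+|\xi_t|^2)$ that follows \eqref{eq:xirec}. This gives
\begin{equation}\label{eq:blockmean}
\E_sE^\circ=-\frac{2cb}\nu\,\frac{K_s^\circ}{\sigma(K_s)}+\Op\Big(\frac b{n\nu}\Big).
\end{equation}

\emph{Removing the scale.} The claims are unaffected if each block matrix $I+E$ is multiplied by a positive scalar. Replace it by
\[
\widetilde M=\Big(1-\frac{2cb}{\nu}\,\frac{\tr K_s}{n\,\sigma(K_s)}\Big)\frac{I+E}{1+\tr E/n}.
\]
The last fraction equals $I+E^\circ-E^\circ\tr E/n+O(b^3\tau^3\Pi)$. The matrix $\E[E_0^\circ\tr E_0]$ is traceless and orthogonally invariant, hence zero. So $\E_s[E^\circ\tr E]=O(b^3\tau^3\Pi)$ by \eqref{eq:EE0}.

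Now \eqref{eq:blockG} and \eqref{eq:blockmean} show that $\widetilde M$ satisfies (H1) and (H2), with $N/b$ rounded to an integer in place of $N$. The errors $e_s=n^{o(1)}b/(n\nu)$ sum to $n^{-1/2+o(1)}$ over $N/(bn)$ blocks, as required. The proofs of \eqref{eq:spec} and of Theorem~\ref{thm:main}(b) used the dynamics only through (H1) and (H2), so they apply at the ends of blocks. Inside a block, the eigenvalues change by a factor $1+O(b\tau\Pi)$, which fits within the slack of both bounds.
\end{proof}

\section{Arbitrary Landscapes}\label{sec:any}
We now drop (A1)--(A3) and allow any measurable $J$, any starting state and an infinite horizon. Put $L=\ln(e\lambda/\mu)$.

\begin{thm}\label{thm:any}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:small}
\mu\,\big(\sqrt{nL}+L\big)\le c_0n^2 .
\end{equation}
Let the operator be Wishart with $\mu(\nu-1)\ge2n+2$, or $D$-bounded with $\nu$ large enough in terms of $n$, $\lambda$ and $D$. Then, for every objective function and every starting state, almost surely
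\[
\liminf_{t\to\infty}\frac1t\ln\cond(\Cs_t)\ge\frac n{4\mu\nu}.
\]
\end{thm}

In particular, $\Cs_t$ does not stay near the multiples of any fixed positive definite matrix. At a fixed truncation ratio, \eqref{eq:small} reads $\mu\le c_1n^{3/2}$. For $\mu=1$ and large $n$, it holds for all $\lambda\le e^{c_1n^2}$. Here $c_1$ denotes suitable positive constants.

\begin{proof}
Condition \eqref{eq:small} forces $n$ to be large when $c_0$ is small. Let $j=\lfloor n/2\rfloor$ and $j'=n-j$. Write $M_{[m]}$ for the leading $m\times m$ block of $M$, and define
\[
\Psi(M)=\ln\det M-\ln\det M_{[j']},\qquad \Phi(M)=\ln\det M_{[j]}-\Psi(M).
\]
The function $\Psi$ is the log-determinant of a $j\times j$ Schur complement. So $\Psi$ is concave, $\Phi$ is scale-invariant, and $|\Phi(M)|\le j\ln\cond(M)$.

Take $A_t$ to be the lower-triangular Cholesky factor of $\Cs_t$. Then $\Phi(\Cs_{t+1})=\Phi(\Cs_t)+\Phi(M_t)$. The increments have uniformly bounded conditional second moments. In the Wishart case this follows from $R\preceq NM_t\preceq R+\sum_{i\le\lambda}u_iu_i^T$. By the strong law for martingales, it suffices to prove
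\begin{equation}\label{eq:goal}
\E_t\Phi(M_t)\ge n^2/(8N).
\end{equation}

\emph{What selection can achieve.} Let $\Sigma$ be the sum of $u_iu_i^T$ over $\mu$ out of $\lambda$ independent standard normal vectors, chosen by any rule. Let $q(\Sigma)$ be the sum of its last $j$ diagonal entries minus the sum of its first $j$. For $0<a<1/2$, Jensen's inequality gives
\[
e^{a\E q(\Sigma)/\mu}\le\frac1\mu\sum_{i\le\lambda}\E e^{aq(u_iu_i^T)}=\frac\lambda\mu(1-4a^2)^{-j/2}.
\]
Taking $a=\min(1/4,\sqrt{L/n})$, we get
\begin{equation}\label{eq:q}
\E q(\Sigma)=O\big(\mu\sqrt{nL}+\mu L\big)\quad\text{from above}.
\end{equation}
There are at most $e^{\mu L}$ subsets of size $\mu$. Gaussian concentration and a union bound therefore give
\begin{equation}\label{eq:norms}
(\E\|\Sigma\|^2)^{1/2}=O(n+\mu L),\qquad (\E(\tr\Sigma)^2)^{1/2}=O(\mu n+\mu L).
\end{equation}

\emph{The Wishart operator.} Use \eqref{eq:M}, and put $m=N-\mu\ge2n+2$. We have $\frac{d}{dm}\E\ln\chi^2_m\ge1/m$. So the Bartlett factorization gives
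\[
\E\Phi(R)=\sum_{i=1}^j\big(\E\ln\chi^2_{m-i+1}-\E\ln\chi^2_{m-j'-i+1}\big)\ge jj'/m .
\]
Condition on $\Sigma$. The map $R\mapsto\ln\det(R+\Sigma)-\ln\det R$ is nonnegative and convex. By Jensen's inequality,
\begin{equation}\label{eq:first}
\E\big[\ln\det(R+\Sigma)_{[j]}-\ln\det R_{[j]}\big]\ge\ln\det\Big(I+\frac{\Sigma_{[j]}}m\Big)\ge\max\Big(0,\ \frac{\tr\Sigma_{[j]}}m-\frac{\tr\Sigma^2}{2m^2}\Big).
\end{equation}
By the concavity of $\Psi$ and the formula for the mean of an inverse Wishart matrix,
\begin{equation}\label{eq:second}
\E[\Psi(R+\Sigma)-\Psi(R)]\le\frac{\tr\Sigma}{m-n-1}-\frac{\tr\Sigma_{[j']}}{m-j'-1}\le\frac{\tr\Sigma-\tr\Sigma_{[j']}}m+\frac{2(n+1)\tr\Sigma}{m^2}.
\end{equation}

If $L\le n$, use the second lower bound in \eqref{eq:first}. Since $\tr\Sigma^2\le\|\Sigma\|\tr\Sigma$ and $m\ge\mu(n-1)$, the bounds \eqref{eq:norms} give
\[
m\,\E_t\Phi(M_t)\ge jj'-\E q(\Sigma)-O(n+\mu L).
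\]
If $L>n$, use the lower bound $0$ in \eqref{eq:first}. Then $m\,\E_t\Phi(M_t)\ge jj'-O(\E\tr\Sigma)\ge jj'-O(\mu L)$. As $jj'=\lfloor n^2/4\rfloor$, in both cases \eqref{eq:goal} follows from \eqref{eq:small} and \eqref{eq:q}.

\emph{Bounded operators.} The formulas \eqref{eq:cov}--\eqref{eq:genmean} hold for every objective function. With $E=M_t-I$, Taylor's formula gives
\[
\Phi(M_t)=-q(E)+\tfrac12\big(\tr E^2-\tr E_{[j]}^2-\tr E_{[j']}^2\big)+O(\tau^3\Pi).
\]
By \eqref{eq:genmean} and $q(I)=0$, the linear term has mean $-\E^0q(\Sigma)/N+O(\tau^3\Pi)$. By \eqref{eq:cov}, $\E^0\tr E_{[m]}^2=m(m+1+w)/N$. So, by \eqref{eq:LR}, the quadratic term has mean $jj'/N+O(\tau^3\Pi)$. Thus
\[
N\,\E_t\Phi(M_t)\ge jj'-\E^0q(\Sigma)-O(\mu\tau\Pi),
\]
and \eqref{eq:goal} follows from \eqref{eq:small} and \eqref{eq:q} when $\tau$ is small enough.
\end{proof}

\section{Discussion}\label{sec:disc}
For the operators and the regime studied here, the classical hypothesis is true above the threshold \eqref{eq:mustar} and false below it. Above it, the error is that of a sample covariance matrix with $p$ observations, and it vanishes as $\mu/\mu^*$ grows. Weakening the mutation does not remove the threshold. The neutral spreading and the response to selection are both proportional to $1/\nu$, so a larger $\nu$ slows both down together.

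This refines the conclusion of \cite{SY}. Selection does carry the information about the Hessian, and derandomization is not needed to use it. A single parent, however, cannot retain that information with fewer than $e^{\Omega(n^2)}$ offspring. Recombination makes a polynomial population sufficient.

The formulas are easy to evaluate for $\nu\gg n$. At $\vartheta=1/4$ they give $\mu^*\approx0.39\,n^{3/2}$. The critical number of offspring $\mu^*/\vartheta$ is smallest at $\vartheta=1/2$, where it equals $\sqrt{\pi/2}\,n^{3/2}$. For $\mu/\mu^*=2$, $10$ and $100$, the limit \eqref{eq:condlimit} is about $22$, $3.0$ and $1.4$. These are asymptotic values, and we have not tested them by simulation.

\subsection*{Future Work: Extreme Conditioning and Infinite Horizons}
Two gaps remain. Theorem~\ref{thm:main}(b) has the sharp constant but a finite horizon, whereas Theorem~\ref{thm:any} has an infinite horizon but loses a constant factor. We expect almost sure divergence on quadratic functions throughout the range $\mu\le(1-\eta)\mu^*$. Above the threshold, we do not know whether the ES recovers from arbitrarily ill-conditioned or distant starts. In such states the gradient can mask the curvature, and a larger population may be needed.

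\appendix
\section{The Response to Selection}\label{sec:app}
We prove Proposition~\ref{prp:sel}. Rescale so that $\tr K=n$. The eigenvalues of $K$ then lie in $[1/\Lambda,\Lambda]$. Let $\psi=(\xi+su)^TK(\xi+su)$ be the value of one offspring, and let $F$ be its distribution function.

Let $\theta$ be the $(\mu+1)$-st smallest value in the population. The variable $F(\theta)$ has the law $\mathrm{Beta}(\mu+1,\lambda-\mu)$, so overwhelmingly $|F(\theta)-\vartheta|\le n^{-1/2}$. Given $\theta$, the selected pairs, taken in random order, are independent copies of $(s,u)$ conditioned on $\psi<\theta$. We fix such a $\theta$. We also ignore the event $s^2\notin[1/2,2]$, which has probability $e^{-\Omega(n)}$. By Cauchy--Schwarz, the discarded events change the expectations below by less than any power of $1/n$.

\paragraph{Conditional moments.}
For real $z$, put $\Theta=(I-2izs^2K)^{-1}$. Gaussian integration gives
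\begin{align*}
\chi(z):=\E[e^{iz\psi}\mid s]&=(\det\Theta)^{1/2}\exp(iz\,\xi^TK\Theta\xi),\\
\E[u\,e^{iz\psi}\mid s]&=2izs\,\chi(z)\,\Theta K\xi,\\
\E[(uu^T-I)e^{iz\psi}\mid s]&=\chi(z)\big(2izs^2\,\Theta K-4z^2s^2\,\Theta K\xi\xi^TK\Theta\big).
\end{align*}
We have $\|\Theta\|\le1$, $\|\Theta-I\|\le4\Lambda|z|$ and $|\chi(z)|\le(1+z^2/\Lambda^2)^{-n/4}$. In particular, $\int|z|^r|\chi(z)|\,dz\prec n^{-(r+1)/2}$ for fixed $r\ge0$.

For a centered polynomial $Y$ in $u$, Fourier inversion gives
\[
\E[Y\mathbf 1_{\psi<\theta}\mid s]=-\frac1{2\pi}\int e^{-iz\theta}\,\E[Ye^{iz\psi}\mid s]\,\frac{dz}{iz}.
\]
Let $f_s$ be the density of $\psi$ given $s$. Replacing $\Theta$ by $I$ in the leading terms, we obtain
\begin{align}
\E[su\,\mathbf 1_{\psi<\theta}\mid s]&=-2s^2f_s(\theta)\,K\xi+\Op(|\xi|/n),\label{eq:m1}\\
\E[(uu^T-I)\mathbf 1_{\psi<\theta}\mid s]&=-2s^2f_s(\theta)\,K+\Op\big((1+|\xi|^2)/n\big).\label{eq:m2}
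\end{align}

\paragraph{The density.}
Given $s$, the value $\psi$ has mean $b_s=\xi^TK\xi+s^2n$ and variance $\sigma_s^2=2s^4\tr K^2+4s^2|K\xi|^2=n^{1+o(1)}$. The third derivative of $\ln\chi$ is $\Op(n)$ on the whole real line. Use the inequality $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. It shows that $\chi$ is within $\Op(1/n)$, in $L^1$, of the characteristic function of $\mathcal N(b_s,\sigma_s^2)$. So $f_s$ is uniformly within $\Op(1/n)$ of that normal density.

By (T3) and $\nu\ge n$, there is a standard normal $g$ with
\[
b_s=b_1+n\sqrt{2/\nu}\,g+\Op(1),\qquad \sigma_s=\sigma_1+\Op(1),\qquad s^2=1+\Op(n^{-1/2}).
\]
The normal densities in question have derivatives $\Op(1/n)$ with respect to their mean and standard deviation. Hence both $\E f_s$ and $\E s^2f_s$ are uniformly within $\Op(1/n)$ of the density of $\mathcal N(b_1,\tilde\sigma^2)$, where
\[
\tilde\sigma^2=\sigma_1^2+2n^2/\nu=\sigma(K)^2+4|K\xi|^2\le9\Lambda^4n .
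\]
Since $\psi-b_1\prec\sqrt n$, integration shows that $F$ is within $\Op(n^{-1/2})$ of the corresponding distribution function. So $(\theta-b_1)/\tilde\sigma$ is within $\Op(n^{-1/2})$ of the standard normal $\vartheta$-quantile. Therefore
\begin{equation}\label{eq:dens}
\E[s^2f_s(\theta)]/F(\theta)=c/\tilde\sigma+\Op(1/n).
\end{equation}

\paragraph{Conclusion.}
We have $1/\tilde\sigma=1/\sigma(K)+\Op(|\xi|^2n^{-3/2})$. So \eqref{eq:m2} and \eqref{eq:dens} prove \eqref{eq:selS}.

By \eqref{eq:m1} and \eqref{eq:dens}, the mean of $\bar y$ given $\theta$ is $\bar y_0=-2cK\xi/\tilde\sigma+\Op(|\xi|/n)$. The conditioned law of $su$ has density at most $2/\vartheta$ with respect to the unconditioned law, so its one-dimensional marginals have bounded moments. By independence, $v^T(\bar y-\bar y_0)\prec\mu^{-1/2}$ for each fixed unit vector $v$. Consequently $|\bar y-\bar y_0|^2\prec n/\mu$, and
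\[
|\xi+\bar y|^2=|\xi|^2-\frac{4c}{\tilde\sigma}\,\xi^TK\xi+\Op\big(|\xi|^2/n+|\xi|n^{-3/4}+n^{-1/2}\big).
\]
Finally, $4c\,\xi^TK\xi/\tilde\sigma\ge4c|\xi|^2/(3\Lambda^3\sqrt n)$ and $|\xi|n^{-3/4}\le|\xi|^2/n+n^{-1/2}$. This proves \eqref{eq:selxi}. When $s\equiv1$, the same proof applies without the averaging over $s$. \qed

\end{document}
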